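\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\dagger}
\newcommand{\ydel}{y^\delta}
\newcommand{\eps}{\varepsilon}

\title{Instance-optimal regularization and the approximate symmetry of Bregman distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Tikhonov regularization with a convex penalty $J$ on a Banach space, we ask for a
parameter choice rule whose Bregman error is, for every single solution and noise level,
within a constant factor of the worst-case error of an oracle that knows the solution.
We construct such a rule when the Bregman distance of $J$ is approximately symmetric, as it
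is for $\ell^p$, $L^p$ and Sobolev penalties with $1<p<\infty$. No source condition is needed.
Conversely, approximate symmetry is necessary if such rules are to exist for two copies of
the penalty, uniformly in the operator and the initial guess. We also determine the saturation
rate for $L^p$-penalties and compact operators: it is $\delta^{4/3}$ for $p\geq 4/3$ and
$\delta^{2p/(3p-2)}$ for $p\leq 4/3$. A second rule covers Banach data spaces, the Bregman
iteration and the Landweber iteration.
\end{abstract}

\section{Introduction}
Throughout, $X$ is a real reflexive Banach space, and $J:X\to\R$ is continuous, strictly convex
and G\^ateaux differentiable, with $J(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The Bregman
distance and its symmetric version are
\begin{align*}
B(x',x)&=J(x')-J(x)-\dual{J'(x),x'-x},\\
d(x',x)&=B(x',x)+B(x,x')=\dual{J'(x')-J'(x),x'-x}.
\end{align*}
We call $J$ \emph{approximately symmetric} if there is a constant $K$ with
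\begin{equation}\label{sym}
B(x',x)\leq K\,B(x,x')\qquad\forall x,x'\in X.
\end{equation}
Kindermann \cite[Theorem~1]{K18} proved \eqref{sym} for $J=\frac1p\|\cdot\|^p$ on $\ell^p$ and
$L^p$, $1<p<\infty$, with $K=K_p=2\max\{p-1,\frac1{p-1}\}$; see \cite{NG25} for the best
constants. His motivation was that the convergence theory of Tikhonov regularization depends on
the order of the arguments in $B$ \cite{K16,F18}. Under \eqref{sym}, both orders and $d$ give
equivalent error measures. We show that \eqref{sym} does much more: it decides whether the
regularization parameter can be chosen optimally.

Let $A$ be a bounded linear operator from $X$ to a real Hilbert space $Y$. We want to recover
$\xd\in X$ from data $\ydel$ with $\|\ydel-\yd\|\leq\delta$, where $\yd=A\xd$. For $\alpha>0$ let
\[ x_\alpha(y)=\mathop{\rm argmin}_{x\in X}\ \tfrac12\|Ax-y\|^2+\alpha J(x), \]
and let $x_\infty$ be the minimizer of $J$. An oracle that knows $\xd$ and picks the best
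parameter for each data vector has the worst-case error
\begin{equation}\label{rho}
\rho(\xd,\delta)=\sup_{\|y-\yd\|\leq\delta}\ \inf_{\alpha>0}\ d(x_\alpha(y),\xd).
\end{equation}
A rule $\alpha_*=\alpha_*(\delta,\ydel)\in(0,\infty]$ is \emph{instance-optimal} with constant
$C_*\geq1$ if
\begin{equation}\label{opt}
d(x_{\alpha_*}(\ydel),\xd)\leq C_*\,\rho(\xd,\delta)
\end{equation}
for all $\xd\in X$, $\delta>0$ and $\|\ydel-A\xd\|\leq\delta$. In the linear theory this is called
strong quasi-optimality \cite{RH07,P17}. Such a rule attains every convergence rate that any
rule attains, under any source condition.

For linear methods, \eqref{rho} and \eqref{opt} have been studied in detail, mostly by
spectral theory \cite{G84,N97,RH07,P17}. For non-quadratic penalties, the results known to us
compare a rule with an \emph{upper bound} for the error. The discrepancy principle and the
balancing principle attain the rates implied by variational source conditions \cite{HM12,WH12},
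and oracle inequalities for the latter refer to bounds such as
\begin{equation}\label{weak}
\inf_{\alpha>0}\Big\{d(x_\alpha(\yd),\xd)+\frac{\delta^2}{\alpha}\Big\}.
\end{equation}
The lower bound in \cite{F18} concerns one a priori choice. The difference matters:
we shall see that \eqref{weak} can exceed \eqref{rho} by a power of $\delta$,
even for the diagonal operator with entries $1/i$ on $\ell^p$.

Our rule is as follows. For $j\in\mathbb Z$ put
\[ x^j=x_{2^j}(\ydel),\qquad
D_j=\min\{B(z,x^j)\,:\,\|Az-\ydel\|\leq2\delta\}. \]
Fix $\kappa>0$, and call $j$ \emph{admissible} if
\begin{equation}\label{rule}
d(x^j,x^k)<\kappa D_k\qquad\text{for all }k>j .
\end{equation}
Let $\alpha_*=2^{j_*}$, where $j_*$ is the smallest admissible index, and $j_*=\infty$ if there is
none. This is a mirror image of the balancing principle \cite{L90,MP03}. That principle increases
$\alpha$ as long as the changes stay below a bound for the noise. Here we decrease $\alpha$ as long
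as the changes stay below a computable lower bound for the errors at larger parameters.
In this respect the rule resembles the monotone error rule \cite{TH99}.
It costs one additional convex minimization per parameter.

\begin{theorem}\label{th:rule}
Let $J$ satisfy \eqref{sym}. There are constants $\kappa_0$ and $C$, depending only on $K$, such
that for every $A$ and every $\kappa\geq\kappa_0$ the rule \eqref{rule} is instance-optimal with
$C_*=C\kappa$.
\end{theorem}

The hypothesis is necessary in the following sense.

\begin{theorem}\label{th:nec}
$J$ is approximately symmetric if and only if there is a constant $C_*$ with the following property.
For every bounded linear operator from $X\times X$ to a Hilbert space and every initial guess
$(\bar x,\bar x')$, Tikhonov regularization with the penalty
$(x,x')\mapsto B(x,\bar x)+B(x',\bar x')$ has an instance-optimal rule with constant $C_*$.
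In this case \eqref{sym} holds with $K=100\,C_*$.
\end{theorem}

The proof of Theorem~\ref{th:rule} gives a two-sided formula for $\rho$, and with it we can settle
the question of saturation. For the quadratic penalty and a compact operator of infinite rank,
$\rho=o(\delta^{4/3})$ forces $\xd=0$ \cite{G84,N97}. In Banach spaces, rates up to $\delta^{4/3}$
are obtained in \cite{R05,NH10,G13}, and sparse solutions are known to converge faster in norm
for small $p$ \cite{GHS08}. We know of no earlier result identifying the best possible
Bregman rate for $p\neq2$.

\begin{theorem}\label{th:sat}
Let $J=\frac1q\|\cdot\|^q$, $1<q<\infty$, satisfy \eqref{sym}. Let $A$ be compact with
infinite-dimensional range, and let $\xd\neq0$. Suppose that $B(\xd+h,\xd)\leq L\|h\|^r$ for
$\|h\|\leq1$, where $L\geq1$ and $1<r\leq2$. Then
\[ \limsup_{\delta\to0}\ \delta^{-\mu}\rho(\xd,\delta)>0,\qquad
\mu=\max\Big\{\frac43,\frac{2r}{3r-2}\Big\}. \]
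In particular, for $J=\frac1p\|\cdot\|^p$ on $\ell^p$ or $L^p$ this holds with
\[ \mu=\frac43\quad\text{if }p\geq\frac43,\qquad\qquad
\mu=\frac{2p}{3p-2}\quad\text{if }1<p\leq\frac43 . \]
For each $p$, this exponent is attained by some $A$ and $\xd$ as above in $\ell^p$.
\end{theorem}

Section~\ref{sec:other} treats Banach data spaces and iterative methods. In what follows,
$C,C_0,C_1,C_2$ denote constants that depend only on $K$, and $C$ may change from line to line.

\section{Consequences of approximate symmetry}
We begin with some examples. Condition \eqref{sym} is preserved under sums, under composition with
linear maps, and under addition of affine terms. It therefore covers Sobolev penalties,
weighted $\ell^p$-penalties on wavelet coefficients, and the use of an initial guess.
It also holds if $J'$ is Lipschitz continuous and strongly monotone \cite[Theorem~2]{K18}.

Moreover, it holds for every power $\frac1q\|\cdot\|^q$, $q>1$, of the $L^p$-norm. To see this,
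let $\beta_q$ be the Bregman distance of $\frac1q|\cdot|^q$ on $\R$. For unit vectors $u,v$ and
$r,s\geq0$,
\[ B(sv,ru)=\beta_q(s,r)+r^{q-1}s\,c(v,u),\qquad c(v,u)=1-\dual{J'(u),v}\in[0,2], \]
and $c(v,u)$ does not depend on $q$. The case $q=p$ gives $c(v,u)\leq K_p\,c(u,v)$. The scalar
case gives $\beta_q(s,r)+r^{q-1}sc\leq K_q(\beta_q(r,s)+s^{q-1}rc)$ for $c=0$ and $c=2$, hence for
all $c\in[0,2]$. Thus \eqref{sym} holds with $K=K_pK_q$.

Under our standing assumptions, $J':X\to X^*$ is bijective. The conjugate $J^*$ is continuous,
bounded on bounded sets and G\^ateaux differentiable, with derivative $(J')^{-1}$.
Given a base point $x$, we write
\[ \xi=J'(x),\qquad E(h)=B(x+h,x),\qquad E^*(\zeta)=J^*(\xi+\zeta)-J^*(\xi)-\dual{\zeta,x}. \]
The functions $E$ and $E^*$ are convex, nonnegative and conjugate to each other, and they vanish
at $0$. If $h=x'-x$ and $\zeta=J'(x')-\xi$, then
\begin{equation}\label{fy}
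E^*(\zeta)=B(x,x'),\qquad d(x',x)=\dual{\zeta,h}=E(h)+E^*(\zeta).
\end{equation}
In particular, \eqref{sym} passes from $J$ to $J^*$ \cite[Lemma~2]{K18}. We also use the
three-point identity \cite{CT93}
\begin{equation}\label{three}
B(z,x')=B(z,x)+B(x,x')+\dual{J'(x)-J'(x'),z-x}.
\end{equation}

From now on \eqref{sym} is assumed, except in the proof of Theorem~\ref{th:nec}. Estimates like the
following are known in connection with the engulfing property \cite{FM04} and with greedy
algorithms \cite{GK09}.

\begin{lemma}\label{lem:basic}
For every base point and for $G=E$ or $G=E^*$,
\begin{gather}
G(\lambda v)\leq\lambda^{1+1/K}G(v)\quad(0\leq\lambda\leq1),\qquad
G(\lambda v)\leq\lambda^{1+K}G(v)\quad(\lambda\geq1),\label{scale}\\
G(v\pm v')\leq C\big(G(v)+G(v')\big),\label{add}\\
|\dual{\zeta,h}|\leq\tfrac12E(h)+CE^*(\zeta),\qquad
|\dual{\zeta,h}|\leq CE(h)+\tfrac12E^*(\zeta).\label{young}
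\end{gather}
Furthermore, for all $x,x',x''\in X$,
\begin{equation}\label{tri}
d(x',x'')\leq C\big(d(x',x)+d(x,x'')\big).
\end{equation}
\end{lemma}
\begin{proof}
We prove \eqref{scale} and \eqref{add} for $E$; the same argument applied to $J^*$ gives them for
$E^*$. The function $g(t)=E(th)$ satisfies $tg'(t)=g(t)+B(x,x+th)$. Hence
$(1+\frac1K)g\leq tg'\leq(1+K)g$, and integration gives \eqref{scale}. By \eqref{three}, and by
\eqref{scale} at the base point $x+h$,
\[ E(-h)\leq B(x-h,x+h)\leq2^{1+K}B(x,x+h)\leq2^{1+K}K\,E(h). \]
Together with $E(h+h')\leq\frac12E(2h)+\frac12E(2h')$, this yields \eqref{add}.
Now \eqref{young} follows from Young's inequality for $\dual{\pm2\zeta,h/2}$ and
$\dual{\zeta/2,\pm2h}$. Finally, let $(h',\zeta')$ and $(h'',\zeta'')$ belong to $x'$ and $x''$ as in
\eqref{fy}. Then
\[ d(x',x'')=\dual{\zeta'-\zeta'',h'-h''}\leq E(h'-h'')+E^*(\zeta'-\zeta''), \]
and \eqref{add} and \eqref{fy} give \eqref{tri}.
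\end{proof}

The optimality condition for $x_\alpha=x_\alpha(y)$ states that for some $\omega_\alpha\in Y$
\begin{equation}\label{kkt}
Ax_\alpha+\alpha\omega_\alpha=y,\qquad J'(x_\alpha)=A^*\omega_\alpha .
\end{equation}
We keep the linear equation and drop the nonlinear one. For a base point $x$, define
\[ \Phi_x(y,\alpha)=\inf\big\{E(h)+E^*(A^*\omega-\xi)\,:\,A(x+h)+\alpha\omega=y\big\}. \]
The next result shows that this loses only a constant. It is an analogue of C\'ea's lemma.
Upper bounds by a related infimum appear in \cite[Lemma~2.4]{SH19}.

\begin{proposition}\label{prop:cea}
For all $x\in X$, $y\in Y$ and $\alpha>0$,
\[ \Phi_x(y,\alpha)\leq d(x_\alpha(y),x)\leq C\,\Phi_x(y,\alpha). \]
\end{proposition}
\begin{proof}
Put $h_\alpha=x_\alpha-x$ and $\zeta_\alpha=A^*\omega_\alpha-\xi$. The pair $(h_\alpha,\omega_\alpha)$ is
feasible, so \eqref{fy} gives the first inequality. For any feasible $(h,\omega)$ and
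$\zeta=A^*\omega-\xi$ we have
\[ \dual{\zeta_\alpha-\zeta,h_\alpha-h}=-\alpha\|\omega_\alpha-\omega\|^2\leq0. \]
By \eqref{fy} and \eqref{young}, therefore,
\[ d(x_\alpha,x)\leq\dual{\zeta_\alpha,h}+\dual{\zeta,h_\alpha}-\dual{\zeta,h}
\leq\tfrac12d(x_\alpha,x)+C\big(E(h)+E^*(\zeta)\big). \qedhere \]
\end{proof}

As a consequence, the set of pairs $(y,\alpha)$ whose reconstruction is close to $x$ is almost convex.
This property will replace the linearity of the classical method.

\begin{lemma}\label{lem:seg}
Let $(y,\alpha)=\theta(y_1,\alpha_1)+(1-\theta)(y_0,\alpha_0)$, where $0<\theta\leq1$ and
$\alpha_0,\alpha_1>0$. Then
\[ \Phi_x(y,\alpha)\leq\Phi_x(y_1,\alpha_1)+\Phi_x(y_0,\alpha_0). \]
If instead $(y_0,\alpha_0)=(Ax,0)$, then $\Phi_x(y,\alpha)\leq\Phi_x(y_1,\alpha_1)$.
\end{lemma}
\begin{proof}
If $(h_i,\omega_i)$ is feasible for $(y_i,\alpha_i)$, then the convex combinations
\[ h=\theta h_1+(1-\theta)h_0,\qquad
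\omega=\frac{\theta\alpha_1\omega_1+(1-\theta)\alpha_0\omega_0}{\alpha} \]
are feasible for $(y,\alpha)$. Now use the convexity of $E$ and $E^*$. In the second case take
$(\theta h_1,\omega_1)$.
\end{proof}

We now fix the base point $\xd$ and write $\Phi=\Phi_{\xd}$ and $\rho(\delta)=\rho(\xd,\delta)$.
The bias and the propagated noise are described by
\begin{gather*}
b(\alpha)=\Phi(\yd,\alpha),\qquad N(\delta,\alpha)=\sup_{\|e\|\leq\delta}\nu(e,\alpha),\\
\nu(e,\alpha)=\inf\{E(h)+E^*(A^*w)\,:\,Ah+\alpha w=e\}.
\end{gather*}
Rescaling $h$, $w$ or both and using \eqref{scale}, we see that $b$ is nondecreasing, that $\nu$ is
nonincreasing in $\alpha$, and that
\begin{equation}\label{doub}
b(2\alpha)\leq Cb(\alpha),\qquad N(3\delta,\alpha)\leq CN(\delta,\alpha).
\end{equation}
Adding and subtracting feasible pairs, we obtain from \eqref{add}
\begin{equation}\label{split}
\Phi(\yd+e,\alpha)\leq C\big(b(\alpha)+\nu(e,\alpha)\big),\qquad
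\nu(e,\alpha)\leq C\big(b(\alpha)+\Phi(\yd+e,\alpha)\big).
\end{equation}

\begin{proposition}\label{prop:rho}
For all $\xd\in X$ and $\delta>0$,
\[ \frac1C\,\rho(\delta)\leq\inf_{\alpha>0}\big\{b(\alpha)+N(\delta,\alpha)\big\}\leq C\rho(\delta). \]
In particular, $\rho(3\delta)\leq C\rho(\delta)$.
\end{proposition}
\begin{proof}
The first inequality follows from Proposition~\ref{prop:cea} and \eqref{split}. For the second, let
$t>\rho(\delta)$. For each $e$ with $\|e\|\leq\delta$, choose $\alpha_e$ with
$\Phi(\yd+e,\alpha_e)<t$. We apply Lemma~\ref{lem:seg} at the midpoint of $(\yd+e,\alpha_e)$ and
$(\yd-e,\alpha_{-e})$ and get
\[ b(\alpha_e/2)\leq b\big((\alpha_e+\alpha_{-e})/2\big)\leq2t. \]
Hence $b(2\alpha_e)\leq Ct$ by \eqref{doub}, and $\nu(e,\alpha_e)\leq Ct$ by \eqref{split}.

Let $\bar\alpha=\sup_e\alpha_e$. If $\bar\alpha<\infty$, then monotonicity gives
$b(\bar\alpha)+N(\delta,\bar\alpha)\leq Ct$. Otherwise $b(\alpha)\leq Ct$ for all $\alpha$, while
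$N(\delta,\alpha)\leq\sup_eE^*(A^*e/\alpha)\to0$ as $\alpha\to\infty$. This proves the second
inequality. The last assertion follows from \eqref{doub}.
\end{proof}

The usual noise term is an upper bound for $N$. Indeed, let $h$ minimize
$\frac12\|Ah-e\|^2+\alpha E(h)$, and put $w=(e-Ah)/\alpha$. Then $A^*w=E'(h)$, so that
$E(h)+E^*(A^*w)=\dual{e-Ah,Ah}/\alpha$. Thus
\begin{equation}\label{classic}
N(\delta,\alpha)\leq\frac{\delta^2}{4\alpha}.
\end{equation}

\section{The proofs of Theorems~\ref{th:rule} and \ref{th:nec}}
The number $D_k$ is always a lower bound for the error of $x^k$. The following lemma shows that,
for parameters above a good one, it is also an upper bound, up to a constant and the oracle error.

\begin{lemma}\label{lem:cross}
Let $y\in Y$, $0<\beta\leq\alpha$, and $\|Az-\yd\|\leq3\delta$. Then
\[ d(x_\alpha(y),\xd)\leq C\big(d(x_\alpha(y),z)+d(x_\beta(y),\xd)+\rho(\delta)\big). \]
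\end{lemma}
\begin{proof}
Let $t>\rho(3\delta)$. We regard $Az$ as noisy data for $\xd$ and find $\gamma>0$ with
$d(x_\gamma(Az),\xd)<t$. The segment from $(y,\alpha)$ to $(Az,0)$ crosses the segment from
$(y,\beta)$ to $(Az,\gamma)$: for $\theta=\gamma/(\gamma+\alpha-\beta)\in(0,1]$,
\[ (y',\alpha'):=\theta(y,\alpha)+(1-\theta)(Az,0)=\theta(y,\beta)+(1-\theta)(Az,\gamma). \]
Put $u=x_{\alpha'}(y')$. We use Lemma~\ref{lem:seg} and Proposition~\ref{prop:cea} with the base point
$z$ on the first segment, and with the base point $\xd$ on the second. This gives
\[ d(u,z)\leq C\,d(x_\alpha(y),z),\qquad d(u,\xd)\leq C\big(d(x_\beta(y),\xd)+t\big). \]
Now apply \eqref{tri} along $x_\alpha(y),z,u,\xd$, let $t\to\rho(3\delta)$, and use
$\rho(3\delta)\leq C\rho(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rule}]
Comparing the minimizer with $\xd$ gives
\[ \|Ax^k-\ydel\|^2\leq\delta^2+2^{k+1}\big(J(\xd)-J(x_\infty)\big). \]
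Hence $D_k=0$ for all sufficiently negative $k$. The admissible indices are therefore bounded
below, and $j_*$ is well defined.

Write $\eps_j=d(x^j,\xd)$. Since $\xd$ is feasible in the definition of $D_j$, we have
$D_j\leq\eps_j$. Let $t>\rho(\delta)$. By Proposition~\ref{prop:rho} there is an $\alpha$ with
$b(\alpha)+N(\delta,\alpha)\leq Ct$. Choose $j_0$ with $\alpha\leq2^{j_0}<2\alpha$. Then
\eqref{doub}, \eqref{split} and Proposition~\ref{prop:cea} give $\eps_{j_0}\leq Ct$.

Let $j_0\leq j\leq k$. We apply Lemma~\ref{lem:cross} with $y=\ydel$, the parameters
$2^{j_0}\leq2^k$, and the minimizer $z$ in the definition of $D_k$. This gives
$\eps_k\leq C(D_k+t)$. By Lemma~\ref{lem:seg} and Proposition~\ref{prop:cea},
$\eps_j\leq C(\eps_{j_0}+\eps_k)$. With \eqref{tri} we obtain a constant $C_0\geq1$ such that
\begin{equation}\label{key}
\max\{\eps_j,\ d(x^j,x^k)\}\leq C_0(D_k+t)\qquad\text{for }j_0\leq j\leq k .
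\end{equation}

Set $\kappa_0=2C_0$. If $j\geq j_0$ is not admissible, there is a $k>j$ with
\[ 2C_0D_k\leq\kappa D_k\leq d(x^j,x^k)\leq C_0(D_k+t), \]
so that $D_k\leq t$. Applying \eqref{key} to $j+1$ and $k$, we conclude that
\begin{equation}\label{next}
\eps_{j+1}\leq2C_0t\qquad\text{whenever $j\geq j_0$ is not admissible.}
\end{equation}

There are four cases. If $j_*=j_0$, then $\eps_{j_*}\leq Ct$. If $j_*<j_0$, then
$d(x^{j_*},x^{j_0})<\kappa D_{j_0}\leq\kappa\eps_{j_0}$, and \eqref{tri} gives
$\eps_{j_*}\leq C\kappa t$. If $j_0<j_*<\infty$, we use \eqref{next} with $j=j_*-1$.
If $j_*=\infty$, then \eqref{next} applies to all $j\geq j_0$. The elements in \eqref{kkt} satisfy
$\alpha\|\omega_\alpha\|\leq\|Ax_\infty-\ydel\|$, so they tend to $0$ as $\alpha\to\infty$. By
\eqref{fy} and the continuity of $E^*$,
\[ B(\xd,x_\infty)=\lim_{j\to\infty}B(\xd,x^j)\leq2C_0t. \]
In all cases the error is at most $C\kappa t$. Let $t\to\rho(\delta)$.
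\end{proof}

In a computation one would use only the indices $j\leq j_{\max}$ and stop at the first
vanishing $D_j$. The same proof then bounds the error by
$C\kappa(\rho(\delta)+\inf_{j\leq j_{\max}}\eps_j)$.

\begin{proof}[Proof of Theorem~\ref{th:nec}]
If $J$ satisfies \eqref{sym}, then so do the penalties in question, with the same $K$, and
Theorem~\ref{th:rule} applies.

For the converse, let $u_0\neq u_1$, and put $m=d(u_0,u_1)$ and $\epsilon=B(u_1,u_0)/m$.
It suffices to show that $\epsilon\geq1/(100\,C_*)$. We may assume $\epsilon\leq1/40$. Define
\[ a=J'(u_1)-J'(u_0),\quad u_s=(J')^{-1}\big(J'(u_0)+sa\big),\quad
\varphi(s)=\frac{\dual{a,u_s-u_0}}m . \]
Up to an affine change, $\varphi$ is the derivative of $s\mapsto J^*(J'(u_0)+sa)$. It is continuous
and increases from $\varphi(0)=0$ to $\varphi(1)=1$. By \eqref{fy},
$m\int_0^1\varphi=B(u_0,u_1)$, that is, $\int_0^1(1-\varphi)=\epsilon$. Hence
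$\varphi(s)\geq1-\epsilon/s\geq0.9$ for $s\in[s_0,1]$, where $s_0=10\epsilon\leq\frac14$.

We take the initial guess $(u_0,u_1)$, the data space $\R$, and
$A(x,x')=\dual{a,x-x'}/m$. Consider the curve $w(s)=(u_s,u_{1-s})$, $0\leq s\leq1$. The function
\[ \eta(s)=Aw(s)=\varphi(s)-\varphi(1-s) \]
increases from $-1$ to $1$. It satisfies $\eta(\frac12)=0$ and $|\eta|\leq0.1$ on $[s_0,1-s_0]$.
The derivative of the penalty at $w(s)$ is $(sa,-sa)=A^*(ms)$. Therefore
\[ d(w(s),w(s'))=m(s-s')\big(\eta(s)-\eta(s')\big), \]
and by \eqref{kkt}, $w(s)$ is the regularized solution for $(y,\alpha)$ if
$\eta(s)+\alpha ms=y$.

Let $\delta=0.6$ and $\ydel=0.2$. Choose $s_1,s_2,s_3$ with $\eta(s_1)=-0.4$, $\eta(s_2)=0.8$ and
$\eta(s_3)=0.15$. Then $s_1<s_0$ and $1-s_0<s_3<s_2$. Both $w(s_1)$ and $w(s_2)$ are compatible
with $\ydel$, and both have a small oracle error. For $\xd=w(s_1)$ the possible data lie in
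$[-1,0.2]$, and $\alpha\to\infty$ gives $s\to0$. For $\xd=w(s_2)$ the possible data are at least
$0.2$, so some $\alpha>0$ gives $s=s_3$. Thus
\[ \rho(w(s_i),\delta)\leq ms_0=10\,\epsilon m,\qquad i=1,2. \]

On the other hand, every parameter in $(0,\infty]$ produces some point $w(s)$ from $\ydel$.
If $s\geq\frac12$, then $d(w(s),w(s_1))\geq\frac14\cdot0.4\,m$. If $s\leq\frac12$, then
$d(w(s),w(s_2))\geq\frac14\cdot0.8\,m$. So \eqref{opt} implies $m/10\leq10\,C_*\epsilon m$, as
required.
\end{proof}

\section{The proof of Theorem~\ref{th:sat}}
In the quadratic case one puts the noise on a singular vector whose singular value is close to
$\sqrt\alpha$. We replace the singular values by min-max values of Lusternik--Schnirelmann type.
For $t>0$ let
\[ S_t=\{h\in X\,:\,E(h)\leq t,\ E(-h)\leq t\},\qquad M_t=AS_t . \]
The set $S_t$ is convex, symmetric and weakly compact, so $M_t$ is convex, symmetric and compact.
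With $\mathbb S^n$ the unit sphere of $\R^{n+1}$, define
\[ \sigma_n(t)=\sup\Big\{\min_{v\in\mathbb S^n}\|g(v)\|\,:\,
g:\mathbb S^n\to M_t\text{ odd and continuous}\Big\}. \]
Let $C_1\geq1$ be a constant with $E(-h)\leq C_1E(h)$. In this section, $c,c',c_n$ are positive
constants that may depend on $A$, $J$ and $\xd$.

\begin{lemma}\label{lem:gap}
Under the assumptions of Theorem~\ref{th:sat} the following holds.
\begin{enumerate}
\item[(i)] Each $\sigma_n$ is continuous, and $\sigma_n(t)\geq c_nt^{1/r}$ for $t\leq1$.
\item[(ii)] For fixed $t$, $\sigma_n(t)\to0$ as $n\to\infty$.
\item[(iii)] If $C_1N(\delta,\alpha)<t$, then for every $n$ either
$\sigma_n(t)\leq16\alpha t/\delta$ or $\sigma_n(t)\geq\delta/2$.
\item[(iv)] There is a $t_0>0$ such that $b(\alpha)\leq t\leq t_0$ implies $\alpha\leq c\sqrt t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\lambda\geq1$, convexity gives $S_t\subset S_{\lambda t}\subset\lambda S_t$. Hence
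$\sigma_n(t)\leq\sigma_n(\lambda t)\leq\lambda\sigma_n(t)$, and $\sigma_n$ is continuous. For $t\leq1$,
the set $S_t$ contains the ball of radius $(t/L)^{1/r}$. To get the lower bound, restrict $A$ to a
subspace of dimension $n+1$ on which it is injective.

(ii) Given $\epsilon>0$, the compact set $M_t$ lies within distance $\epsilon$ of a
finite-dimensional subspace $V$. Let $n\geq\dim V$. By the Borsuk--Ulam theorem, every odd
continuous $g:\mathbb S^n\to M_t$ takes a value orthogonal to $V$. This value has norm at most
$\epsilon$.

(iii) Put $\tau=16\alpha t/\delta$, and suppose that $\tau<\sigma_n(t)<\delta/2$. Choose an odd
continuous $g:\mathbb S^n\to M_t$ with $\|g\|\geq\tau$, and put $e(v)=\delta g(v)/\|g(v)\|$. For
each $v$, the hypothesis provides a decomposition $e(v)=Ah+\alpha w$ with $h\in S_t$ and
$E^*(A^*w)\leq t$. By Young's inequality, $|\dual{w,u}|\leq2t$ for all $u\in M_t$. Hence
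\[ \|e(v)-Ah\|^2=\alpha\dual{w,e(v)-Ah}\leq2\alpha t\Big(\frac\delta\tau+1\Big)
\leq\frac{4\alpha t\delta}\tau=\frac{\delta^2}4 . \]
So $e(v)$ is within distance $\delta/2$ of $M_t$. The metric projection $P$ onto $M_t$ is odd and
continuous, and $\|Pe(v)\|\geq\delta/2$ for all $v$. This gives $\sigma_n(t)\geq\delta/2$, a
contradiction.

(iv) Let $x_\alpha=x_\alpha(\yd)$. Since $\|J'(x)\|=\|x\|^{q-1}$ and $\dual{J'(x),x}=\|x\|^q$,
\[ \big(\|x_\alpha\|^{q-1}-\|\xd\|^{q-1}\big)\big(\|x_\alpha\|-\|\xd\|\big)
\leq d(x_\alpha,\xd)\leq Ct . \]
For small $t_0$ this implies $\|x_\alpha\|\geq\frac12\|\xd\|$ and
$\|\xd\|-\|x_\alpha\|\leq c\sqrt t$. From \eqref{kkt} we get
$\|x_\alpha\|^{q-1}\leq\|A\|\|\omega_\alpha\|$ and
\[ \alpha\|\omega_\alpha\|^2=\dual{J'(x_\alpha),\xd-x_\alpha}
\leq\|x_\alpha\|^{q-1}\big(\|\xd\|-\|x_\alpha\|\big). \]
Hence $\alpha\leq\|A\|^2\|x_\alpha\|^{1-q}(\|\xd\|-\|x_\alpha\|)$, and the claim follows.
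\end{proof}

We turn to the proof of Theorem~\ref{th:sat}. By Proposition~\ref{prop:rho} there is a constant
$C_2$ such that $C_2\rho(\delta)<t$ implies $b(\alpha)+C_1N(\delta,\alpha)<t$ for some $\alpha$.
If moreover $t\leq t_0$, then (iii) and (iv) show that for every $n$ either
$\sigma_n(t)\leq c't^{3/2}/\delta$ or $\sigma_n(t)\geq\delta/2$.

Suppose that $\rho(\delta)=o(\delta^\mu)$. For any $T>\max\{2,c'\}$ we may then take
$\delta=Tt^{1/\mu}$, provided that $t$ is at most some $t_T\in(0,1]$. Thus, for all $n$ and all
$t\leq t_T$,
\begin{equation}\label{dich}
\sigma_n(t)\leq\frac{c'}T\,t^{3/2-1/\mu}\qquad\text{or}\qquad\sigma_n(t)\geq\frac T2\,t^{1/\mu}.
\end{equation}
As $\mu\geq\frac43$, the first bound is smaller than $t^{3/4}$ and the second is larger.

Fix one such $T$ and write $t_1=t_T$. By (ii) there is an $n$ with $\sigma_n(t_1)<t_1^{3/4}$. By
\eqref{dich}, $\sigma_n(t)\neq t^{3/4}$ for $t\leq t_1$. Continuity therefore gives
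$\sigma_n(t)<t^{3/4}$ on $(0,t_1]$. So for this $n$, for every $T>\max\{2,c'\}$ and for all
sufficiently small $t$, the first alternative in \eqref{dich} holds. The inequality
$\mu\geq\frac{2r}{3r-2}$ means that $\frac32-\frac1\mu\geq\frac1r$. Hence (i) gives
$c_n\leq c'/T$ for all large $T$. This contradiction proves the general statement.

For $\ell^p$ and $L^p$, the hypothesis holds with $r=\min\{p,2\}$ by the Xu--Roach
inequalities \cite{XR91}. It remains to show that the exponents are attained. Let
\[ A:\ell^p\to\ell^2,\qquad(Ax)_i=x_i/i,\qquad\xd=v_1:=(1,0,0,\dots). \]
Since $J'(\xd)=A^*v_1$, the pair $(h,\omega)=(-\alpha v_1,v_1)$ shows that $b(\alpha)=O(\alpha^2)$.
With \eqref{classic} and $\alpha=\delta^{2/3}$, Proposition~\ref{prop:rho} gives
$\rho(\delta)=O(\delta^{4/3})$.

Now let $p<2$ and $p'=p/(p-1)$. For $\|e\|\leq\delta\leq1$ take $h=e_1v_1$ and
$w=(e-e_1v_1)/\alpha$, where $e_1$ is the first entry of $e$. Then $E(h)\leq c\delta^2$. As $A^*w$
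vanishes on the support of $\xd$,
\[ E^*(A^*w)=\tfrac1{p'}\|A^*w\|_{p'}^{p'}\leq(\delta/\alpha)^{p'}. \]
The choice $\alpha=\delta^{p'/(p'+2)}$ gives
$\rho(\delta)=O(\delta^{2p'/(p'+2)})=O(\delta^{2p/(3p-2)})$. This completes the proof. \qed

\medskip
By Lemma~\ref{lem:gap}(iv), the bound \eqref{weak} is at least $c\delta^{4/3}$ for small $\delta$. In
the last example with $p<\frac43$, it therefore exceeds the error of the rule \eqref{rule} by a
power of $\delta$.

\section{Other regularization methods}\label{sec:other}
If the oracle has to cope with the noise level $2\delta$, then instance-optimality extends to other
methods, and no tuning constant is needed. Let $R_\lambda:Y\to X$ be one of the following families.
\begin{enumerate}
\item[(a)] $Y$ is any Banach space, $s\geq1$, and $R_\lambda(y)$ minimizes
$\frac1s\|Ax-y\|^s+\lambda J(x)$ for $\lambda>0$.
\item[(b)] $Y$ is a Hilbert space, $\tau>0$, and $R_n(y)=u_n$ is given by the Bregman iteration
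\cite{OB05}
\[ u_0=x_\infty,\qquad J'(u_{n+1})=J'(u_n)+\tau A^*(y-Au_{n+1}). \]
\item[(c)] As in (b), with $Au_n$ in place of $Au_{n+1}$ (Landweber iteration). Here we assume that
$\frac\tau2\|A(x'-x)\|^2\leq B(x',x)$ for all $x,x'$.
\end{enumerate}
The condition in (c) holds, for instance, for $J=\frac12\|\cdot\|^2$ on $L^p$, $1<p\leq2$, if
$\tau\|A\|^2\leq p-1$. We define $\rho$ by \eqref{rho} with $R_\lambda$ in place of $x_\alpha$.

Let $z_\lambda$ minimize $B(z,R_\lambda(\ydel))$ subject to $\|Az-\ydel\|\leq\delta$, and let
$\mathcal Y$ be the convex hull of all the points $Az_\lambda$. Put
\[ \psi(\lambda)=B(z_\lambda,R_\lambda(\ydel))
+\sup_{y\in\mathcal Y}\ \inf_{\lambda'}\ B(z_\lambda,R_{\lambda'}(y)). \]
The second term simulates the oracle error that would occur if $z_\lambda$ were the solution.
The functional $\psi$ does not involve $\xd$.

\begin{theorem}\label{th:other}
Let $J$ satisfy \eqref{sym} and let $\|\ydel-A\xd\|\leq\delta$. In each of the cases (a)--(c), and
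for every $\epsilon\geq0$, any $\lambda_*$ with $\psi(\lambda_*)\leq\inf\psi+\epsilon$ satisfies
\[ d(R_{\lambda_*}(\ydel),\xd)\leq C\big(\rho(\xd,2\delta)+\epsilon\big). \]
\end{theorem}

The proof rests on a stability estimate.

\begin{lemma}\label{lem:pair}
Let $z_0,z_1\in X$ and $t>0$, and put $y_\theta=(1-\theta)Az_0+\theta Az_1$. Suppose that the sets
\[ I_i(\theta)=\{\lambda\,:\,B(z_i,R_\lambda(y_\theta))<t\},\qquad i=0,1, \]
are nonempty for all $\theta\in[0,1]$. Then $d(z_0,z_1)\leq Ct$.
\end{lemma}
\begin{proof}
In case (a), choose regularized solutions $u_i$ for the data $Az_i$ with $B(z_{1-i},u_i)<t$.
The optimality conditions provide $\omega_i\in Y^*$ with
\[ J'(u_i)=A^*\omega_i,\qquad\dual{\omega_i,A(z_i-u_i)}=\|\omega_i\|\,\|A(z_i-u_i)\|. \]
By symmetry we may assume that $\|\omega_0\|\geq\|\omega_1\|$. Then \eqref{three} gives
\[ B(z_0,u_1)-B(z_0,u_0)=B(u_0,u_1)+\dual{\omega_0-\omega_1,A(z_0-u_0)}\geq0 . \]
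Hence $B(z_0,u_0)$ and $B(z_1,u_0)$ are both smaller than $t$, and \eqref{tri} applies.

In cases (b) and (c), put $g(x)=\frac\tau2\|Ax-y\|^2$, and let $\tilde u=u_{n+1}$ or $\tilde u=u_n$,
respectively. By \eqref{three} and the convexity of $g$,
\begin{equation}\label{fejer}
\begin{split}
B(z,u_{n+1})-B(z,u_n)&=\dual{g'(\tilde u),z-u_{n+1}}-B(u_{n+1},u_n)\\
&\leq g(z)-g(u_{n+1})+\tfrac\tau2\|A(u_{n+1}-\tilde u)\|^2-B(u_{n+1},u_n)\\
&\leq g(z)-g(u_{n+1}).
\end{split}
\end{equation}
Taking $z=u_n$ shows that $g(u_n)$ is nonincreasing. Taking a later iterate for $z$ then gives
\begin{equation}\label{turn}
B(u_n,u_l)\leq B(u_n,u_k)\qquad\text{for }k\leq l\leq n .
\end{equation}

Next we show that $B(z,u_n)$ is continuous in $y$. We have $J'(u_n)=A^*\omega_n$, where $\omega_0=0$
and $\omega_{n+1}=\omega_n+\tau(y-A\tilde u)$. By \eqref{fy}, it suffices to show that $\omega_n$ is
continuous in $y$. In case (b), the monotonicity of $J'$ makes $\omega_{n+1}$ a nonexpansive function
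of $\omega_n+\tau y$. In case (c), note that by \eqref{scale} we have
$E^*(\zeta)=O(\|\zeta\|^{1+1/K})$ as $\zeta\to0$, at every base point. So the convex function $J^*$ is
Fr\'echet differentiable everywhere, and its derivative $(J')^{-1}$ is continuous. In both cases
the claim follows by induction.

Let $U_i$ be the set of $\theta\in[0,1]$ for which there are $k\leq n$ with $k\in I_{1-i}(\theta)$ and
$n\in I_i(\theta)$. The sets $U_0$ and $U_1$ are open and cover $[0,1]$. For the data $y_i=Az_i$,
inequality \eqref{fejer} shows that $B(z_i,u_n)$ is nonincreasing. Hence $I_i(i)$ contains all large
$n$, and $i\in U_i$. By connectedness there is a $\theta\in U_0\cap U_1$.

For this $\theta$ we have two such pairs $k\leq n$, one for each $i$. Take the pair whose first index
is the smaller one, say $k\in I_j(\theta)$. Let $l\leq n$ be the other pair. Then $k\leq l\leq n$,
with $k,n\in I_j(\theta)$ and $l\in I_{1-j}(\theta)$. By \eqref{turn} and \eqref{tri},
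$B(u_n,u_l)\leq B(u_n,u_k)\leq Ct$. Now apply \eqref{tri} along $z_j,u_n,u_l,z_{1-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:other}]
Let $t>\rho(\xd,2\delta)$, and choose $\lambda_0$ with $d(R_{\lambda_0}(\ydel),\xd)<t$. By minimality,
$B(z_{\lambda_0},R_{\lambda_0}(\ydel))<t$, and hence $d(z_{\lambda_0},\xd)\leq Ct$. Every
$y\in\mathcal Y$ satisfies $\|y-\yd\|\leq2\delta$, so $d(R_{\lambda'}(y),\xd)<t$ for some $\lambda'$.
Thus $\psi(\lambda_0)\leq Ct$ by \eqref{tri}, and $\psi(\lambda_*)\leq Ct+\epsilon$.

The segment between $Az_{\lambda_0}$ and $Az_{\lambda_*}$ lies in $\mathcal Y$. Lemma~\ref{lem:pair}
therefore gives $d(z_{\lambda_*},z_{\lambda_0})\leq C(t+\epsilon)$. The assertion follows from
\eqref{tri} along $R_{\lambda_*}(\ydel),z_{\lambda_*},z_{\lambda_0},\xd$, on letting
$t\to\rho(\xd,2\delta)$.
\end{proof}

The functional $\psi$ is far more expensive than the rule \eqref{rule}, and we have not optimized any
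constants. We do not know whether $2\delta$ can be replaced by $\delta$ in Theorem~\ref{th:other}, nor
whether Theorem~\ref{th:nec} remains true when the noise level of the oracle is doubled.

\end{document}
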